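# Sketch, Then Train: Backward-Stable Dimensionality Reduction for Tensor Operations and ReLU Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor sketches are usually analyzed one operation at a time, yet they are used to train neural networks. We give a guarantee for whole computations. Consider $d$ vectors and $p$ tensors of fixed order, with modes of dimension $n$ and total Frobenius norm at most one. From an oblivious linear sketch we compute tensors of the same orders with modes of dimension
$$m=\tilde O\big(T(T+d+p\delta^{-2})^2\delta^{-2}\big),$$
independent of $n$. With probability $1-\delta$, the following holds simultaneously for every adaptive computation made of tensor products, contractions, linear combinations and at most $T$ vector ReLU gates. In exact arithmetic, its scalar results on the small tensors are **exactly** its results on full-size tensors within spectral distance $\delta$ of the originals. The nearby tensors may depend on the computation. In particular, training a reduced deep ReLU network by gradient descent gives the same predictions as training the full network from a nearby initialization, whatever the data, loss and step sizes. For logarithmically many vectors, and $T$ and $\delta^{-2}$ at least logarithmic in each other, we show that $m=\tilde\Theta(T^3/\delta^2)$ is optimal.

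## 1. Introduction

A sketch of a tensor is most useful when it can stand in for the tensor in later computations. Shi & Anandkumar (2019) propose the multi-dimensional tensor sketch (MTS) for this purpose. MTS hashes each mode separately and returns a smaller tensor of the same order, on which products and contractions can be estimated. Their main application is to *train* a network with a sketched layer. Their analysis, however, concerns the recovery of a fixed tensor. It leaves open how training after sketching relates to training without it.

Training raises three difficulties. The same sketch is reused on vectors that depend on it. The derivative of the ReLU is discontinuous. Small errors can also grow exponentially. The last difficulty cannot be avoided: predicting the outcome of $t$ gradient steps can require $2^{\Omega(t)}$ bits about the initial weights (Proposition 4.2).

Numerical analysis treats such problems through *backward stability* (Wilkinson, 1963). An algorithm is backward stable if it returns the exact answer for a nearby input. We show that dimensionality reduction can be backward stable, at polynomial cost, for all computations of a given length at once.

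**Main contributions:** We construct a linear sketch that yields small tensors retaining any number of tensor products, contractions and linear combinations, together with $T$ ReLU gates (Theorem 2.1). The computation runs on the small tensors unchanged. No bound on its coefficients or intermediate values is needed.

This gives a guarantee for training deep ReLU networks (Corollary 4.1). Any training result that holds throughout a small neighborhood of the initialization also holds for the small network. For general programs we prove a lower bound that matches the rate $T^3/\delta^2$ up to logarithms (Theorem 3.5).

The main step reverses the usual sampling argument. We first run the computation on sampled coordinates. We then rescale the coordinates of the *large* instance so that all its inner products equal those of the small run. Convex duality shows that a small rescaling suffices.

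**Scope:** The perturbation is small relative to the Frobenius norm of the input. For deep networks the result is therefore useful when the hidden matrices have stable rank far below their width. It gives no reduction for square Gaussian hidden matrices. Smooth activations and entrywise operations on matrices, as in Adam, are not covered.

## 2. Backward-Stable Tensor Sketch

We first define the computations to be retained. We then present the sketch and its guarantee. Appendix A lists the standard results that we use, and Appendix B contains the proofs.

### 2.1. Tensors and Programs

A tensor has *side* $n$ if every mode has dimension $n$. For a tensor $\mathcal C$ of order $q$, the Tucker product is
$$\mathcal C[U_1,\dots,U_q]_{i_1\dots i_q}=\sum_{j_1,\dots,j_q}\mathcal C_{j_1\dots j_q}\,U_1(i_1,j_1)\cdots U_q(i_q,j_q).$$
We abbreviate $\mathcal C[A,\dots,A]$ to $\mathcal C[A]$. The spectral norm $\|\mathcal W\|$ is the maximum of $\langle\mathcal W,x_1\otimes\dots\otimes x_q\rangle$ over unit vectors. The mode-$j$ unfolding is $W_{(j)}$, and $\circ$ is the entrywise product.

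An *operand list* $\mathbf W=(V,\mathcal W_1,\dots,\mathcal W_p)$ of side $n$ consists of the $d$ columns of $V\in\mathbb R^{n\times d}$ and $p$ tensors of order at least two. Put
$$\|\mathbf W\|_F^2=\|V\|_F^2+\sum_a\|\mathcal W_a\|_F^2,\qquad \operatorname{dist}(\mathbf W,\mathbf W')=\max\Big\{\|V-V'\|_F,\ \max_a\|\mathcal W_a-\mathcal W'_a\|\Big\}.$$

A **program** starts from the operands and executes finitely many instructions. Each creates a new tensor by one of the following:

- a tensor product, a permutation of modes, or a real linear combination;
- a contraction, which sums over a common index in two modes of a tensor;
- a **gate** $u\circ\mathbf 1[v>0]$, where $u$ and $v$ are available vectors.

Results of order zero are *scalars*. The next instruction, its coefficients and the decision to halt are arbitrary functions of the scalars obtained so far. The *transcript* is the list of instructions and scalars. Arithmetic is exact. A program does not see the side of its operands, so it can be run at any side.

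A *$T$-gate program* uses at most $T$ gates and any number of other instructions. Gates express both the ReLU $z_+=z\circ\mathbf 1[z>0]$ and its backpropagation step $g\circ\mathbf 1[z>0]$.

We call $\bar{\mathbf W}$ a **$(T,\delta)$-reduction** of $\mathbf W$ if its operands have the same orders and the following holds. For every $T$-gate program there is a list $\mathbf W'$ of side $n$, with $\operatorname{dist}(\mathbf W,\mathbf W')\le\delta$, on which the program has the same transcript as on $\bar{\mathbf W}$.

### 2.2. Count Sketch and Row Sampling

A count sketch matrix $H\in\mathbb R^{b\times n}$ has independent columns, each with one random sign in a uniformly random row (Charikar et al., 2002). The MTS of $\mathcal W$ is $\mathcal W[H_1,\dots,H_q]$ for independent count sketch matrices.

Let $A$ have rows $a_i$, and put $P_i=\|a_i\|^2/\|A\|_F^2$. An *$m$-row sample* of $A$ has rows $a_{I_s}/\sqrt{mP_{I_s}}$, where $I_1,\dots,I_m$ are independent with law $P$ (Frieze et al., 2004). A sample of the zero matrix is zero.

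### 2.3. Proposed Sketch

Algorithm 1 uses MTS to estimate a Tucker core for each tensor, and samples rows of the factor matrices. Its *row samplers* are linear sketches of $A$ that return an index and an approximate direction of that row (Appendix B.4). The parameters $r,b,\rho$ are set in Lemma 3.3.

**Algorithm 1** Backward-Stable Tensor Sketch

```
 1: procedure SKETCH(V, W_1, ..., W_p)
 2:   for each tensor W, of order q, and each mode j:
 3:     U_j = W_(j) Ω_j          ▷ Ω_j has r columns, entries N(0, 1/r)
 4:   A = [V, all U_j]           ▷ n × k, not stored
 5:   for each tensor W: store M = W[H_1,...,H_q] and all Y_j = H_j U_j
 6:   store a count sketch of vec(A) and m independent row samplers of A

 7: procedure REDUCE
 8:   for each tensor: R̂_j = (Y_jᵀ Y_j + ρ² I)⁻¹,  Ĝ = M[R̂_1 Y_1ᵀ,...,R̂_q Y_qᵀ]
 9:   Z = Euclidean norm of the count sketch of vec(A)
10:   for s = 1 to m:
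11:     decode an index I_s and a unit vector X_s from sampler s
12:     if I_s occurred earlier, replace X_s by its first decoded direction
13:   Ā = [V̄, all Ū_j] = the matrix with rows Z X_s / √m
14:   return V̄ and, for each tensor, Ĝ[Ū_1,...,Ū_q]
```

**Theorem 2.1 (Backward error analysis).** Fix $N\ge2$. Let $T\ge1$ and $0<\delta\le1/2$. Let $\mathbf W$ have side $n$, with $d$ vectors, $p$ tensors of order between $2$ and $N$, and $\|\mathbf W\|_F\le1$. With probability at least $1-\delta$, Algorithm 1 returns a $(T,\delta)$-reduction of side
$$m=\tilde O\big(T(T+d+p\delta^{-2})^2\,\delta^{-2}\big).$$
The sketch is a linear map drawn independently of $\mathbf W$. It stores $T^3\operatorname{poly}(d+p,1/\delta,\log(2nT))$ numbers, and REDUCE takes $\operatorname{poly}(T,d+p,1/\delta,\log(2n))$ operations.

Here $\tilde O$ hides logarithms of $T,d,p,1/\delta$, but not of $n$. Constants and degrees of polynomials may depend on $N$. The random matrices are not counted in the sketch size.

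### 2.4. Example: One Gate

MTS alone does not give a reduction, even for one gate. Let $w=\mathbf 1/\sqrt n$, and write $w_-=w_+-w$. The law of $Hw$ is symmetric, so $\|(Hw)_-\|\ge\|(Hw)_+\|$ with probability at least $1/2$. In contrast, every $w'$ with $\|w'-w\|<1/2$ satisfies $\|w'_-\|<1/2<\|w'_+\|$. This is why Algorithm 1 recovers individual rows.

## 3. Sketched Tensor Representations

We first treat operands given explicitly in Tucker form. We then pass to general operands known only through a linear sketch.

### 3.1. Tucker-form Tensors

The following lemma turns approximate agreement on level sets into exact agreement of means. The functions need not satisfy any bound.

**Lemma 3.1 (Exact reweighting).** Let $P,\hat P$ be probability vectors on a finite set, let $\mathcal F$ be a linear space of real functions on it, and let $0<\alpha\le1$. Suppose that
$$\big|\sqrt{P(f>c)}-\sqrt{\hat P(f>c)}\big|\le\sqrt\alpha\qquad\text{for all }f\in\mathcal F,\ c\ge0.\tag{1}$$
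Then there is a nonnegative vector $Q$ such that $\sum_iQ_if(i)=\sum_i\hat P_if(i)$ for all $f\in\mathcal F$, and
$$\sum_i\big(\sqrt{Q_i}-\sqrt{P_i}\big)^2\le\alpha\big(5+2\ln(1/\alpha)\big).\tag{2}$$

Gates commute with nonnegative rescaling of coordinates. Reweighting coordinates therefore amounts to perturbing the operands, and the left side of (2) is the squared relative size of that perturbation.

**Theorem 3.2 (Backward error analysis for Tucker tensors).** There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times k}$, $T\ge1$ and $0<\epsilon\le1/2$. Let $\bar A$ be an $m$-row sample of $A$, where
$$m=\big\lceil C\,T(T+k)^2\epsilon^{-2}\log^2(Tk/\epsilon)\big\rceil.$$
With probability at least $1-\epsilon$, for every list of cores $\mathcal C_a$ of side $k$ and every $T$-gate program, there is a nonnegative diagonal matrix $D$ such that:

1. $\|DA-A\|_F\le\epsilon\|A\|_F$;
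2. the program has the same transcript on the operands $\mathcal C_a[\bar A]$ as on the operands $\mathcal C_a[DA]$.

### 3.2. General Tensors

The next lemma provides a Tucker form that tolerates every small change of its factors.

**Lemma 3.3 (Stable Tucker form).** Under the assumptions of Theorem 2.1, let $\rho=\delta/(12\cdot2^N)$. One can choose $r=O(\rho^{-2}\log(2+pN/\delta))$ and $b=O_N(p\,\delta^{-4N-7})$ so that, with probability at least $1-\delta/2$:

1. $\|A\|_F\le2\sqrt N$;
2. for every $A'=[V',\text{all }U'_j]$ with $\|A'-A\|_F\le\rho$, the list formed by $V'$ and the tensors $\hat{\mathcal G}[U'_1,\dots,U'_q]$ is within distance $\delta$ of $\mathbf W$.

A linear sketch recovers rows only approximately, and a program can amplify any error. Line 12 of Algorithm 1 makes the approximate rows an exact sample of another matrix.

**Lemma 3.4 (Exact samples of a nearby matrix).** Fix $A\in\mathbb R^{n\times k}$ and $0<\epsilon\le1/2$. The sketches in line 6 can be chosen with total size $mk\operatorname{poly}(1/\epsilon,\log(2nk))$ so that there is a random matrix $\tilde A\in\mathbb R^{n\times k}$ with these properties:

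1. $\|\tilde A-A\|_F\le\epsilon\|A\|_F$ with probability at least $1-\epsilon$;
2. conditionally on $\tilde A$, the matrix $\bar A$ in line 13 is an $m$-row sample of $\tilde A$.

Neither $\tilde A$ nor $D$ is ever computed.

### 3.3. Memory Analysis

For $p=0$ and $d\le T$, Theorem 2.1 gives side $\tilde O(T^3/\delta^2)$. This rate is necessary even with full access to the operands.

**Theorem 3.5 (Lower bound on the side).** Let $T\ge1$, $0<\delta\le1/2$ and $\Lambda=\log_2(T/\delta)$. Suppose $\min(T,\delta^{-2})\ge16\Lambda$. There is a list of at most $4\Lambda$ vectors, of total Frobenius norm one, whose every $(T,\delta)$-reduction has side
$$\Omega\big(T^3/(\delta^2\Lambda^4)\big).$$

The proof uses general programs. We do not claim this lower bound for gradient descent alone.

## 4. Training Sketched Networks

Consider a network with $L$ hidden layers of width $n$:
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+\beta_\ell,\qquad h_\ell=(z_\ell)_+,\qquad f(x)=W_{L+1}h_L.$$
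Let $d_0$ be the sum of its input and output dimensions.

A *training run of length $t$* processes at most $t$ examples, counting repetitions and test points. It updates all layers by minibatch gradient descent, using $\mathbf 1[z>0]$ as the ReLU derivative. Momentum and weight decay are allowed. The examples, losses and step sizes are arbitrary and may depend on earlier predictions.

**Corollary 4.1 (Backward error analysis for training).** Let $0<\delta\le1/2$, and suppose the initial parameters have total Euclidean norm at most a known $F$. From the sketch of Theorem 2.1 one can compute a network of the same depth and of width
$$\tilde O\big(Lt\,(Lt+d_0+L\delta^{-2})^2\,\delta^{-2}\big).$$
With probability at least $1-\delta$, for every training run of length $t$, this network makes exactly the predictions of a width-$n$ network trained from a nearby initialization. That initialization may depend on the run. Each of its matrices $W_2,\dots,W_L$ is within $\delta F$ of the original in spectral norm. Its other parameters are jointly within $\delta F$ in Euclidean norm.

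Thus, if a trained prediction varies by at most $\eta$ over this neighborhood, the small network computes it to within $\eta$.

For one hidden layer and explicitly given weights, Theorem 3.2 applies directly. The small network then consists of rescaled neurons of the original, selected without looking at any data.

Some allowance for sensitivity to the initialization is necessary.

**Proposition 4.2 (Forward error).** Let $n\ge2$. Consider networks with one hidden layer of width $n$, input dimension three and parameter norm at most $\sqrt3$. Suppose a summary of the weights allows the following for any given example: estimate the prediction after $1+\lceil\log_2n\rceil$ unit-size gradient steps on its hinge loss, to within $1/3$ and with probability $2/3$. Then the summary has $\Omega(n)$ bits.

## 5. Related Work

Pagh (2013) and Shi & Anandkumar (2019) compute products from count sketches. Heddes et al. (2026) estimate arbitrary tensor network contractions. These guarantees concern fixed multilinear expressions. For neural networks, Kasiviswanathan et al. (2017) analyze sketched layers, and Lin et al. (2019) treat low-dimensional inputs. Hsu et al. (2021) and the recent preprint arXiv:2612.08890 compress networks with bounded Frobenius and spectral norms by sampling neurons. These results preserve the function at fixed weights.

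Mean-field theory compares training at different widths (Mei et al., 2018; Nguyen & Pham, 2023). Its general bounds require regularity and grow at least exponentially with training time. Glasgow et al. (2025) reach longer times under additional structure. Closest in aim, Wang et al. (2025) prove a dynamical form of the lottery ticket hypothesis (Frankle & Carbin, 2019) by moment matching. They assume smoothness, and their width has the dimension of a neuron in its exponent. Our backward guarantee allows discontinuous updates and has polynomial width.

Our proof borrows several ideas. The program formalism is in the spirit of Yang (2019). Lemma 3.1 is a Hellinger, multivariate relative of the mean-cross lemma of Zhu et al. (2022). The Tucker step is a regularized variant of Sun et al. (2020). The row sampler follows precision sampling (Andoni et al., 2011; Jayaram & Woodruff, 2018; Mahabadi et al., 2020). The lower bound uses bit extraction as in Bartlett et al. (2019).

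## 6. Conclusion

One linear sketch of fixed-order tensors retains all tensor operations and a prescribed number of ReLU gates. Its entire error can be attributed to a perturbation of the input that is small relative to the Frobenius norm. Open questions include the optimal width for gradient descent alone, the treatment of smooth activations, and hidden matrices of large stable rank.

## References

- Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.
- arXiv:2612.08890. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. 2026.
- Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
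- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Frankle, J. and Carbin, M. The lottery ticket hypothesis. *ICLR*, 2019.
- Frieze, A., Kannan, R., and Vempala, S. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 2004.
- Glasgow, M., Wu, D., and Bruna, J. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. 2025.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Heddes, M., Nunes, I., Givargis, T., and Nicolau, A. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
- Hsu, D., Ji, Z., Telgarsky, M., and Wang, L. Generalization bounds via distillation. *ICLR*, 2021.
- Jayaram, R. and Woodruff, D. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
- Kasiviswanathan, S., Narodytska, N., and Jin, H. Deep neural network approximation using tensor sketching. arXiv:1710.07850, 2017.
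- Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- Larsen, K., Nelson, J., Nguyen, H., and Thorup, M. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.
- Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *GAFA Seminar Notes*, 2017.
- Lin, Y., Song, Z., and Yang, L. Towards a theoretical understanding of hashing-based neural nets. *AISTATS*, 2019.
- Mahabadi, S., Razenshteyn, I., Woodruff, D., and Zhou, S. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020.
- Mei, S., Montanari, A., and Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- Nguyen, P.-M. and Pham, H. T. A rigorous framework for the mean field limit of multilayer neural networks. *Mathematical Statistics and Learning*, 2023.
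- Pagh, R. Compressed matrix multiplication. *ACM TOCT*, 2013.
- Shi, Y. and Anandkumar, A. Multi-dimensional tensor sketch: dimensionality reduction that retains efficient tensor operations. arXiv:1901.11261, 2019.
- Sun, Y., Guo, Y., Luo, C., Tropp, J., and Udell, M. Low-rank Tucker approximation of a tensor from streaming data. *SIMODS*, 2020.
- Wang, H.-Y., Luo, D., Poggio, T., Chuang, I., and Ziyin, L. A universal compression theory: lottery ticket hypothesis and superpolynomial scaling laws. 2025.
- Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Weinberger, K., Dasgupta, A., Langford, J., Smola, A., and Attenberg, J. Feature hashing for large scale multitask learning. *ICML*, 2009.
- Wilkinson, J. *Rounding Errors in Algebraic Processes*. 1963.
- Yang, G. Tensor programs I. *NeurIPS*, 2019.
- Zhu, B., Jiao, J., and Steinhardt, J. Generalized resilience and robust statistics. *Annals of Statistics*, 2022.

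## A. List of standard results

**F1** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $\Gamma$ traces on any $2m$ points. Let $\hat P$ be the empirical law of $m$ independent draws from $P$. With probability at least $1-\epsilon$, every set $S$ in the class satisfies
$$|P(S)-\hat P(S)|\le\sqrt{\alpha_0\max\{P(S),\hat P(S)\}},\qquad\alpha_0=4\ln(8\Gamma/\epsilon)/m.$$
Consequently $|\sqrt{P(S)}-\sqrt{\hat P(S)}|\le\sqrt{\alpha_0}$.

**F2** (Warren, 1968; Goldberg & Jerrum, 1995). A family of $J$ polynomials of degree at most $\Delta\ge1$ in $v$ real variables has at most $(8e\Delta J)^v$ sign patterns in $\{-,0,+\}^J$.

**F3** (Liaw et al., 2017, applied to an ellipsoid). Let $\Omega$ have $r$ columns and independent $N(0,1/r)$ entries. For a fixed matrix $W$ and $u\ge0$, with probability at least $1-2e^{-u^2}$, every unit vector $x$ satisfies
$$\big|\|\Omega^\top W^\top x\|-\|W^\top x\|\big|\le C(1+u)\|W\|_F/\sqrt r.$$

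**F4** (Weinberger et al., 2009, summed over entries). For a count sketch $H$ with $b$ rows and fixed matrices $X,Y$, the matrix $X^\top(H^\top H-I)Y$ has mean zero. Its expected squared Frobenius norm is at most $2\|X\|_F^2\|Y\|_F^2/b$.

**F5** (Charikar et al., 2002; Larsen et al., 2016). There is a linear sketch of $x\in\mathbb R^M$ of size $O(\eta^{-2}\log(M/\theta))$ that yields a sparse $\hat x$ with $\|\hat x-x\|_\infty\le\eta\|x\|$, with probability at least $1-\theta$. Decoding takes $\eta^{-2}\operatorname{polylog}(M/\theta)$ operations.

## B. Proofs

### B.1. Exact reweighting

**Proof of Lemma 3.1.** Write $Qf=\sum_iQ_if(i)$. The set $\mathcal B$ of nonnegative vectors satisfying (2) is convex and compact, and so is its image in the dual of $\mathcal F$. By the separating hyperplane theorem, it suffices to find, for each $f\in\mathcal F$, some $Q\in\mathcal B$ with $Qf\ge\hat Pf$.

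Fix $f$, and define
$$w_+(u)=1+\sqrt{\alpha/u},\qquad w_-(u)=\big(1-\sqrt{\alpha/u}\big)_+.$$

List the points where $f>0$ in decreasing order of $f$. Let $u_j$ be the $P$-mass of the first $j$ points. Give the $j$th point $Q$-mass $\int_{u_{j-1}}^{u_j}w_+$, and give the first point an additional mass $\alpha$. The first $j\ge1$ points then have total mass $(\sqrt{u_j}+\sqrt\alpha)^2$. By (1), $Q(f>c)\ge\hat P(f>c)$ for all $c\ge0$.

Treat the points where $f<0$ in the same way, in decreasing order of $-f$, using $w_-$ and no additional mass. An initial segment of $P$-mass $u$ receives mass $(\sqrt u-\sqrt\alpha)_+^2$. Applying (1) to $-f$ gives $Q(-f>c)\le\hat P(-f>c)$. Where $f=0$, put $Q=P$. Then
$$Qf=\int_0^\infty\big[Q(f>c)-Q(-f>c)\big]\,dc\ \ge\ \hat Pf.$$

It remains to check (2). For an interval $I$, a function $w\ge0$ and a number $a\ge0$, the reverse triangle inequality in $\mathbb R\oplus L^2(I)$ gives
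$$\Big(\sqrt{a+\textstyle\int_Iw}-\sqrt{|I|}\Big)^2\le a+\int_I(\sqrt w-1)^2.$$
Also $(\sqrt w-1)^2\le\min\{|w-1|,|w-1|^2\}$. The left side of (2) is therefore at most
$$\alpha+2\int_0^1\min\{\sqrt{\alpha/u},\,\alpha/u\}\,du=\alpha\big(5+2\ln(1/\alpha)\big).\qquad\square$$

### B.2. Analysis of Tucker-form tensors

A *gate map* $\Phi:\mathbb R^k\to\mathbb R^{k+T}$ is specified by vectors $c_t,c'_t\in\mathbb R^{k+t-1}$ for $1\le t\le T$. Put $\Phi_0(\xi)=\xi$,
$$\Phi_t(\xi)=\Big(\Phi_{t-1}(\xi),\ \langle c_t,\Phi_{t-1}(\xi)\rangle\,\mathbf 1\big[\langle c'_t,\Phi_{t-1}(\xi)\rangle>0\big]\Big),$$
and $\Phi=\Phi_T$. Then $\Phi(\lambda\xi)=\lambda\Phi(\xi)$ for all $\lambda\ge0$. We apply $\Phi$ to matrices row by row.

**Lemma B.1.** Fix cores $\mathcal C_a$, a matrix $\bar A$ with $k$ columns, and a $T$-gate program. There is a gate map $\Phi$ with the following property. If a matrix $A'$ with $k$ columns satisfies
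$$\Phi(A')^\top\Phi(A')=\Phi(\bar A)^\top\Phi(\bar A),\tag{3}$$
then the program has the same transcript on $\mathcal C_a[A']$ as on $\mathcal C_a[\bar A]$.

**Proof.** Run the program on $\mathcal C_a[\bar A]$. Let $B_t$ consist of the columns of $\bar A$ followed by the first $t$ gate outputs. To each tensor available after $t$ gates we assign a coefficient tensor $\mathcal C$, so that the tensor equals $\mathcal C[B_t]$.

The operands have coefficients $\mathcal C_a$. Products, permutations and linear combinations act in the same way on coefficients. A contraction acts by contracting the two coefficient modes against $B_t^\top B_t$.

The arguments of gate $t$ have the form $B_{t-1}c_t$ and $B_{t-1}c'_t$. Its output has the new basis vector as coefficient, and older coefficients are padded with zeros. These $c_t,c'_t$, taken to be zero for unused gates, define $\Phi$. By construction $B_t=\Phi_t(\bar A)$.

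Now run the program on $\mathcal C_a[A']$. We claim by induction that it issues the same instructions and obtains the same coefficients, with $\Phi_t(A')$ in place of $B_t$. A scalar equals its coefficient, so the next instruction agrees. A contraction uses a leading block of the matrix in (3), which is the same in both runs. Gate $t$ has the same $c_t,c'_t$, so it outputs the last column of $\Phi_t(A')$. The other instructions involve only coefficients. $\square$

**Proof of Theorem 3.2.** Assume $A\ne0$ and ignore its zero rows. Put $\xi_i=a_i/\sqrt{P_i}$, so that $\|\xi_i\|=\|A\|_F$. Let $\hat P$ be the empirical law of the sampled indices.

Consider all sets
$$\{i:\Phi(\xi_i)^\top M\,\Phi(\xi_i)>c\},\tag{4}$$
where $\Phi$ is a gate map, $M$ is a matrix and $c$ is real. They are described by at most $4(k+T)^2$ real parameters.

Fix $2m$ points. For each point and each $g\in\{0,1\}^T$, replace the $T$ indicators in $\Phi$ by $g$. The $T$ arguments of the indicators and the value $\Phi^\top M\Phi-c$ become polynomials of degree at most $2T+1$ in the parameters. The signs of all these polynomials determine the true indicators, one gate at a time, and hence determine membership in (4).

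There are $2m\,2^T(T+1)$ polynomials. By F2, the number $\Gamma$ of traces satisfies
$$\ln\Gamma=O\big((k+T)^2(T+\log m)\big).$$

Take $\alpha=c_0\epsilon^2/\ln(e/\epsilon)$, with an absolute constant $c_0$ small enough that $\alpha(5+2\ln(1/\alpha))\le\epsilon^2$. For $C$ large enough, the stated $m$ gives $\alpha_0\le\alpha$ in F1. Thus, with probability at least $1-\epsilon$, inequality (1) holds for every set (4). This event involves neither the cores nor the program. Condition on it.

Given cores and a program, take $\Phi$ from Lemma B.1. Apply Lemma 3.1 to the linear space of functions $i\mapsto\Phi(\xi_i)^\top M\Phi(\xi_i)$, where $M$ varies. We obtain $Q\ge0$ with $\sum_i(\sqrt{Q_i}-\sqrt{P_i})^2\le\epsilon^2$ and
$$\sum_iQ_i\,\Phi(\xi_i)\Phi(\xi_i)^\top=\frac1m\sum_{s=1}^m\Phi(\xi_{I_s})\Phi(\xi_{I_s})^\top.$$

Let $D_{ii}=\sqrt{Q_i/P_i}$. The rows of $DA$ are $\sqrt{Q_i}\,\xi_i$, and those of $\bar A$ are $\xi_{I_s}/\sqrt m$. By homogeneity, the last display is (3) for $A'=DA$. Finally,
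$$\|DA-A\|_F^2=\|A\|_F^2\sum_i\big(\sqrt{Q_i}-\sqrt{P_i}\big)^2\le\epsilon^2\|A\|_F^2.\qquad\square$$

### B.3. Analysis of the Tucker approximation

**Proof of Lemma 3.3.** The case $p=0$ is immediate, so assume $p\ge1$.

*The factors.* We have $\mathbb E\|A\|_F^2\le N$, and $\|A\|_F$ is $r^{-1/2}$-Lipschitz in the underlying standard Gaussians. By Gaussian concentration, $\|A\|_F\le2\sqrt N$ except with probability $e^{-r/2}$. Choose $r$ so that this probability is at most $\delta/8$, and so that F3 gives
$$\|W_{(j)}^\top x\|\le\|U_j^\top x\|+\rho\|x\|$$
for all tensors, modes and $x$, except with probability $\delta/8$. Condition on factors satisfying both events. Then
$$W_{(j)}W_{(j)}^\top\preceq2(U_jU_j^\top+\rho^2I).\tag{5}$$

*The exact core.* Put $R_j=(U_j^\top U_j+\rho^2I)^{-1}$ and $K_j=R_jU_j^\top$, and let $\mathcal G=\mathcal W[K_1,\dots,K_q]$. The singular value decomposition of $U_j$ gives $\|K_j\|\le1/(2\rho)$ and $\|U_jK_j\|\le1$. It also gives
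$$K_j(U_jU_j^\top+\rho^2I)K_j^\top\preceq I,\qquad I-U_jK_j=\rho^2(U_jU_j^\top+\rho^2I)^{-1}.$$
With (5), these imply $\|K_jW_{(j)}\|\le\sqrt2$ and $\|(I-U_jK_j)W_{(j)}\|\le\sqrt2\rho$.

Suppose $\|A'-A\|_F\le\rho$, and put $\Pi_j=U'_jK_j$. Then $\|\Pi_j\|\le3/2$ and $\|(I-\Pi_j)W_{(j)}\|\le3\rho$. We have $\mathcal G[U'_1,\dots,U'_q]=\mathcal W[\Pi_1,\dots,\Pi_q]$. The spectral norm of a tensor is at most that of any unfolding, so replacing one mode at a time yields
$$\|\mathcal G[U'_1,\dots,U'_q]-\mathcal W\|\le3\rho\sum_{j=0}^{q-1}(3/2)^j\le\delta/2.\tag{6}$$

*The estimated core.* Let
$$\mathcal X=\mathcal W[U_1^\top,\dots,U_q^\top],\qquad\hat{\mathcal X}=\mathcal W[U_1^\top H_1^\top H_1,\dots,U_q^\top H_q^\top H_q].$$
Then $\mathcal G=\mathcal X[R_1,\dots,R_q]$ and $\hat{\mathcal G}=\hat{\mathcal X}[\hat R_1,\dots,\hat R_q]$.

Insert the matrices $H_j^\top H_j$ one at a time. The $j$th difference has unfolding $U_j^\top(H_j^\top H_j-I)E_j$, where $E_j$ is independent of $H_j$. Repeated use of F4 gives $\mathbb E\|E_j\|_F^2=O_N(1)$, and hence $\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2=O_N(1/b)$. F4 gives the same bound for $Y_j^\top Y_j-U_j^\top U_j$.

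By Markov's inequality, except with probability $\delta/4$, all these errors have Frobenius norm at most $\eta=O_N(\sqrt{p/(b\delta)})$. We have $\|R_j\|,\|\hat R_j\|\le\rho^{-2}$ and $\|\hat R_j-R_j\|\le\eta\rho^{-4}$. Since $\|\mathcal X\|_F=O_N(1)$, it follows that
$$\|\hat{\mathcal G}-\mathcal G\|_F=O_N(\eta\rho^{-2N-2}).$$

Also $\|U'_j\|\le2\sqrt N+1$. With the stated $b$, replacing $\mathcal G$ by $\hat{\mathcal G}$ therefore adds at most $\delta/2$ to (6). Finally, $\|V'-V\|_F\le\rho\le\delta$. $\square$

### B.4. Analysis of the row samplers

**Proof of Lemma 3.4.** If $A=0$, take $\tilde A=0$. Otherwise normalize $\|A\|_F=1$ for the analysis. Write $a_i=\sqrt{\pi_i}\,v_i$, where $v_i$ is a unit vector and $\pi$ is a probability vector. Put $\gamma=\epsilon^3/200$ and $\theta=\gamma/5$.

*One sampler.* Draw independent standard exponentials $E_i$, and put $y_i=a_i/\sqrt{E_i}$. Apply F5 to the $nk$ entries of these rows, with failure probability $\theta$ and
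$$\eta=\frac{\theta^{5/2}}{20\sqrt{kB}},\qquad B=\frac{1+\ln(n/\theta)}{\theta}.$$
Return the index $I$ and direction $X$ of the longest estimated row. Use a fixed index and unit vector if decoding fails or returns zero. This sketch is linear and has size $k\operatorname{poly}(1/\epsilon,\log(2nk))$.

Let $E^*=\min_iE_i/\pi_i$, attained at $I^*$. Then $I^*$ has law $\pi$ and $E^*$ is a standard exponential. By memorylessness, the gap to the second smallest value is conditionally exponential with rate at most one. So, except with probability $2\theta$, we have $E^*\le1/\theta$ and a gap of at least $\theta$. In that case $\|y_{I^*}\|^2\ge\theta$, and for $i\ne I^*$,
$$\|y_i\|\le(1+\theta^2)^{-1/2}\|y_{I^*}\|\le(1-\theta^2/4)\|y_{I^*}\|.$$

All $E_i$ exceed $\theta/n$ except with probability $\theta$. Moreover $\mathbb E\big[E_i^{-1}\mathbf 1[E_i\ge\theta/n]\big]\le\theta B$. Hence $\sum_i\|y_i\|^2\le B$ except with probability $2\theta$.

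If F5 also succeeds, every row is estimated to within $\theta^2\|y_{I^*}\|/20$. Therefore, with probability at least $1-\gamma$,
$$I=I^*\quad\text{and}\quad\|X-v_I\|\le\gamma.\tag{7}$$

*The nearby matrix.* Let $P$ be the law of $I$. Let $\nu_i$ be the law of $X$ given $I=i$, chosen arbitrarily on the sphere if $P_i=0$. If $i$ occurs among $I_1,\dots,I_m$, let $\xi_i$ be the direction decoded at its first occurrence. Otherwise draw $\xi_i$ independently from $\nu_i$.

Given the index sequence, the vectors $\xi_i$ are independent with laws $\nu_i$. This conditional law does not depend on the sequence. Hence $(\xi_i)_i$ is independent of $(I_s)_s$. The estimate $Z$ is independent of both.

Let $\tilde A$ have rows $Z\sqrt{P_i}\,\xi_i$. Given $\tilde A$, the indices are still independent with law $P$. The rows of $\bar A$ are $Z\xi_{I_s}/\sqrt m$. This proves property 2.

*Its distance from $A$.* By (7), $\sum_i|P_i-\pi_i|\le2\gamma$ and $\mathbb E\|X-v_I\|^2\le5\gamma$. Thus
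$$\mathbb E\sum_i\|\sqrt{P_i}\,\xi_i-a_i\|^2\le2\,\mathbb E\|X-v_I\|^2+2\sum_i(\sqrt{P_i}-\sqrt{\pi_i})^2\le14\gamma.$$
By Markov's inequality, the sum is at most $\epsilon^2/4$ except with probability $\epsilon/2$. By F4, a count sketch with $O(\epsilon^{-3})$ rows gives $|Z-1|\le\epsilon/2$ except with probability $\epsilon/2$. The triangle inequality proves property 1. $\square$

### B.5. The main theorem and training

**Proof of Theorem 2.1.** The matrix $A$ has $k\le d+pNr$ columns. Put $\epsilon=\rho/(6\sqrt N)$ and take $m$ from Theorem 3.2.

Apply Lemma 3.3. Apply Lemma 3.4 conditionally on $A$, and then Theorem 3.2 conditionally on $\tilde A$. All three succeed with probability at least $1-\delta/2-2\epsilon\ge1-\delta$.

The returned operands have the form $\mathcal C_a[\bar A]$. For vectors, $\mathcal C_a$ is a basis vector. For other operands, it is $\hat{\mathcal G}$ padded with zeros. Given any $T$-gate program, Theorem 3.2 supplies $A'=D\tilde A$ such that the transcript on $\mathcal C_a[A']$ is the same. Moreover,
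$$\|A'-A\|_F\le\epsilon\|\tilde A\|_F+\epsilon\|A\|_F\le3\epsilon\|A\|_F\le\rho.$$
By Lemma 3.3, the operands $\mathcal C_a[A']$ are within distance $\delta$ of $\mathbf W$.

Every stored number is linear in $\mathbf W$. Line 5 stores at most $p(b^N+Nbr)$ numbers, and Lemma 3.4 bounds the size of line 6. Decoding consists of $m$ uses of F5 and dense linear algebra on tensors of order at most $N$ and side at most $\max(b,k,m)$. $\square$

**Proof of Corollary 4.1.** Take as vector operands the columns of $W_1$, the rows of $W_{L+1}$ and the biases. Take $W_2,\dots,W_L$ as the other operands. Divide all of them by $F$, and let the program begin by multiplying them by $F$.

A forward pass uses $L$ gates. Its outputs are scalars, so the derivative of any loss is available as a coefficient. Backpropagation uses $L$ more gates to compute the gradients $g_\ell$ with respect to $z_\ell$.

The gradient of a hidden matrix is $g_\ell\otimes h_{\ell-1}$. The gradient of each vector operand is a scalar multiple of some $g_\ell$ or of $h_L$. Minibatching, momentum and weight decay are linear combinations.

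Thus a run of length $t$ is a $2Lt$-gate program, and it is the same program at every width. Apply Theorem 2.1 with $d=d_0+L$ and $p=L-1$. $\square$

### B.6. Lower bounds

**Proof of Theorem 3.5.** Let $S$ and $J$ be the largest powers of two not exceeding $T/(13\Lambda)$ and $1/(16\delta^2\Lambda)$, respectively. Put $n=S^3J$ and $\ell=\log_2n\le3\Lambda$. Let $d=\ell+1\le4\Lambda$.

*The operands.* They are vectors $e,x_1,\dots,x_\ell\in\mathbb R^n$ whose entries have absolute value $1/\sqrt{nd}$. The vector $e$ is positive. Each sign pattern of $(x_1,\dots,x_\ell)$ occurs in exactly one row.

In any list of this shape and of any side, call a row *active* if its $e$-entry is positive. Its *address* is the bit string $(\mathbf 1[x_i>0])_{i\le\ell}$. We read it as four integers $(a,b,c,j)$ with $0\le a,b,c<S$ and $0\le j<J$.

*A lookup program.* Let $\tau:\{0,\dots,S-1\}^3\to\{0,\dots,J\}$ be any table. We construct a $T$-gate program whose output is zero exactly when no active row satisfies $j=\tau(a,b,c)$.

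First compute $e_+$, and measure each active row in units of its $e$-entry. Constants and linear combinations are then free. A threshold test, or multiplication by a bit, costs one gate. The vectors $x_i$ enter only as conditions of gates, so all values in inactive rows remain zero.

Put $w=1+\log_2J\le2\Lambda$ and $\Theta_{ab}=\sum_c\tau(a,b,c)2^{wc}$. In each active row, do the following.

1. Compute the address bits with $\ell$ gates, and form $a,b,c,j$.
2. Compute the indicators of all possible values of $a$, $b$ and $c$, as differences of threshold tests. This takes at most $3S$ gates.
3. Form $\Theta_{ab'}=\sum_{a'}\Theta_{a'b'}\mathbf 1[a=a']$ for each $b'$. Select $\Theta_{ab}$ with $S$ gates.
4. Extract its $Sw$ bits, starting from the most significant, with one gate each. Recombine them into the numbers $\tau(a,b,c')$.
5. Select $\tau(a,b,c)$ with $S$ gates, and test equality with $j$ using two more.

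The total is at most $3+3\Lambda+5S+2S\Lambda\le13S\Lambda\le T$ gates. The result is the vector $e_+\circ\mathbf 1[j=\tau(a,b,c)]$. The program outputs its squared norm.

*The contradiction.* Suppose a $(T,\delta)$-reduction has side $m\le n/2$. Then for at least $S^3/2$ triples $(a,b,c)$, some address $(a,b,c,j)$ is absent from its active rows. Let $\tau$ choose such a $j$ for these triples, and let $\tau=J$ elsewhere. The program outputs zero on the reduction.

Any full-size list with output zero must deactivate, or change the address of, each of the selected original rows. There are at least $S^3/2$ of them, and each requires moving some entry by at least $1/\sqrt{nd}$. The squared distance is therefore at least
$$\frac{S^3}{2nd}=\frac1{2Jd}\ge2\delta^2,$$
which is a contradiction. Hence $m>S^3J/2=\Omega(T^3/(\delta^2\Lambda^4))$. $\square$

**Proof of Proposition 4.2.** Let $u_1,\dots,u_n$ be equally spaced on the unit circle. For $y\in\{0,1\}^n$, consider the bias-free network $f(x)=\sum_ia_i\langle w_i,x\rangle_+$ with
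$$a_i=y_i/\sqrt n,\qquad w_i=y_i\,\big(u_i,-\cos(\pi/n)\big)/\sqrt n.$$
Train it on $x=(u_j,1)$ with loss $(1-f(x))_+$, so that updates stop once $f(x)\ge1$. Every neuron other than $j$ has zero output and zero gradient throughout. If $y_j=0$, the prediction stays zero.

If $y_j=1$, put $a=a_j$ and $z=\langle w_j,x\rangle>0$. While $az<1$, a step maps $(a,z)$ to $(a+z,z+2a)$. Training an initially zero bias as well would only replace $2a$ by $3a$. After one step both numbers are at least $n^{-1/2}$, and each later step at least doubles their minimum. After $1+\lceil\log_2n\rceil$ steps the prediction is at least one.

The summary therefore reveals any requested bit $y_j$ with probability $2/3$. The one-way communication lower bound for the index problem (Kremer et al., 1999) shows that this requires $\Omega(n)$ bits. $\square$
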